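# An Information-Theoretic Threshold for Action Space Design in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many actions must be offered to Thompson Sampling in a logistic bandit whose action space can be designed. Rewards are binary with log-odds $\beta\langle a,\theta\rangle$, and the parameter is a unit vector in $\mathbb R^d$. For each $\theta$, the design must contain an action in the unit ball with $\langle a,\theta\rangle\ge\alpha$. For fixed $\alpha\in(0,1)$, this requirement can be met with $e^{O(d)}$ actions. We show that on *every* design of that size, some prior makes the Bayesian regret of Thompson Sampling grow linearly for $e^{\Omega(\min\{\beta,d\})}$ steps. We then determine the size that is needed. For slopes $\beta=d^b$, the smallest design whose information ratio is polynomial in $d$ for all priors has
$$\min\{\beta,\sqrt d\}^{(\alpha^2/2+o(1))\,d}$$
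actions. To handle all slopes at once, $d^{(\alpha^2/4+o(1))d}$ actions are necessary and sufficient. Below the threshold, we find the exact exponent governing the duration of linear regret. Our lower bound applies to any finite action space and depends on it only through its cardinality and Gaussian width.

## 1 Introduction

In a logistic bandit, an agent repeatedly picks an action $A_t\in\mathcal A$ and observes a binary reward with log-odds $\beta\langle A_t,\Theta\rangle$. The slope $\beta>0$ is known and the parameter $\Theta\in\mathbb R^d$ is not. The agent's regret is the reward it loses relative to the best action in $\mathcal A$. The set $\mathcal A$ is sometimes chosen before learning starts, for instance when a catalogue is assembled or a continuous space is discretized. This paper concerns the effect of that choice on Thompson Sampling (TS) (Thompson, 1933).

Much of the literature on logistic bandits aims to remove factors exponential in $\beta$. These factors multiply the bound of Filippi et al. (2010) and remain in the lower-order terms of Faury et al. (2020) and Lee et al. (2024). The recent analysis of TS by Perneczky et al. (2026) assumes a warm-up phase. The length of the initial phase is known to depend on the action space. For an optimistic algorithm, it is short on the Euclidean ball and when there are few actions (Abeille et al., 2021). For TS with $K$ actions, Neu et al. (2022) obtain regret $\tilde O(\sqrt{dKT})$ with logarithmic dependence on $\beta$.

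The closest works are Dong et al. (2019) and Gouverneur et al. (2024). Dong et al. introduced the alignment constant $\alpha=\min_\theta\max_a\langle a,\theta\rangle$ and the *fragility dimension*, which counts parameters whose optimal actions all fail on one another. For each $\alpha<1$, they construct an instance with exponential fragility dimension on which every algorithm learns slowly. They also observe that deleting actions can increase fragility. Gouverneur et al. propose treating the action space as a design choice. They state that a $\frac12$-net of the sphere gives TS regret $O(d\sqrt{T\log(\beta T/d)})$ for every prior.

Their proposal raises a question that, to our knowledge, has not been asked:

> *What is the smallest action space that has alignment $\alpha$ with the whole sphere and on which TS is efficient for every prior?*

Hard examples do not answer it, because a designer can avoid them. This applies both to those of Dong et al. and to the failures of TS in other models (Zhang and Combes, 2021). An answer requires a lower bound for every action space.

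| Source | Action space | Statement about TS |
|---|---|---|
| Neu et al. (2022) | any $K$ actions | information ratio at most $2K$ |
| Dong et al. (2019) | a constructed example | linear regret for $e^{\Omega(d)}$ steps at large $\beta$ |
| Gouverneur et al. (2024) | a $\frac12$-net | claimed regret $\tilde O(d\sqrt T)$, refuted by Corollary 5 |
| This paper | **every** design with $d^{\sigma d}$ actions, $\sigma<\alpha^2/4$ | linear regret for $\exp(d^{1-4\sigma/\alpha^2-o(1)})$ steps at $\beta=d$ |
| This paper | some design with $d^{\sigma d}$ actions, $\sigma>\alpha^2/4$ | information ratio $O(d^{3/2})$ for all $\beta$ |

*Table 1: Dependence of TS on the action space, in the worst case over priors.*

We make three contributions.

- We prove a regret lower bound for TS on an arbitrary finite action space, in terms of its cardinality and Gaussian width. It rules out every design with constant alignment and $e^{O(d)}$ actions.
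- We locate the threshold size at $\min\{\beta,\sqrt d\}^{(\alpha^2/2+o(1))d}$. It is attained by unions of fine nets in coordinate subspaces of dimension about $\alpha^2d$.
- Below the threshold, we show that the best design has information ratio $\exp(d^{\nu+o(1)})$ for an explicit $\nu$.

Sections 2 and 3 give the model and the information ratio. Section 4 states the results, Section 5 proves the main proposition, and Section 6 discusses what remains open. The appendix contains the upper bounds and identifies a faulty step behind the earlier claim.

## 2 Problem Setup

Let $d\ge2$, and let $\mathbf B_d$ and $\mathbf S_d$ be the Euclidean unit ball and sphere of $\mathbb R^d$. The action space $\mathcal A\subseteq\mathbf B_d$ is compact. The parameter $\Theta$ is drawn from a known prior on a set $\mathcal O\subseteq\mathbf S_d$. Given the history $H^t=(A_1,R_1,\dots,A_{t-1},R_{t-1})$, the action $A_t$ and the parameter, the reward $R_t$ is Bernoulli with mean $\phi_\beta(\langle A_t,\Theta\rangle)$, where $\phi_\beta(x)=(1+e^{-\beta x})^{-1}$.

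Write $h(\theta)=\max_{a\in\mathcal A}\langle a,\theta\rangle$ for $\theta\in\mathbb R^d$, and let $\pi_\star(\theta)$ be a maximizer. Our results hold for any measurable tie-breaking rule. The Bayesian regret is
$$\mathbb E[\mathrm{Regret}(T)]=\sum_{t=1}^T\mathbb E\big[\phi_\beta(h(\Theta))-\phi_\beta(\langle A_t,\Theta\rangle)\big].$$

We call a finite set $\mathcal A\subseteq\mathbf B_d$ an **$\alpha$-design** if $h(\theta)\ge\alpha$ for all $\theta\in\mathbf S_d$. Some requirement of this kind is necessary, since a single action always has zero regret.

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^d$ and logarithms are natural. The *Gaussian width* of $\mathcal A$ is $w=\mathbb E[h(G)]$. If $|\mathcal A|=K$, then $w^2\le\min\{d,2\log K\}$. An $\alpha$-design has
$$w\ge\alpha\,\mathbb E\|G\|\ge\alpha\sqrt{d-1}.\tag{1}$$

## 3 Thompson Sampling and the Information Ratio

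At step $t$, TS draws $\hat\Theta_t$ from the posterior given $H^t$ and plays $A_t=\pi_\star(\hat\Theta_t)$. With the subscript $t$ denoting conditioning on $H^t$, its information ratio is
$$\Gamma_t=\frac{\mathbb E_t[\phi_\beta(h(\Theta))-\phi_\beta(\langle A_t,\Theta\rangle)]^2}{\mathrm I_t(\Theta;R_t\mid A_t)},$$
where $0/0=0$. This is the ratio of Russo and Van Roy (2016) in the form used by Neu et al. (2022). It equals the ratio studied by Dong et al. and Gouverneur et al., who duplicate action labels to make $\pi_\star$ one-to-one.

Let $\Gamma^\star(\mathcal A,\beta)$ be the supremum of $\Gamma_1$ over all priors on $\mathbf S_d$. Every posterior is a possible prior, so $\Gamma_t\le\Gamma^\star$ for all $t$.

The log-likelihood is $\beta$-Lipschitz in $\theta$. Theorem 2 of Neu et al. (2022) therefore bounds the regret by $\sqrt{\Gamma^\star T(\log\mathcal N_\epsilon+2\epsilon\beta T)}$, where $\mathcal N_\epsilon\le(1+2/\epsilon)^d$ is the $\epsilon$-covering number of the sphere. Taking $\epsilon=d/(2\beta T)$ gives
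$$\mathbb E[\mathrm{Regret}(T)]\le\sqrt{\Gamma^\star(\mathcal A,\beta)\,dT\log(3+12\beta T/d)}.\tag{2}$$

## 4 Main Results

Our main proposition finds a fragile family of parameters for an arbitrary finite action space. Theorem 2 converts it into a regret lower bound, Proposition 3 supplies good designs, and Theorem 4 shows that the two bounds match. We have not optimized numerical constants.

**Proposition 1.** *Let $\mathcal A\subseteq\mathbf B_d$ have cardinality $2\le K<\infty$ and Gaussian width $w$. For $\varepsilon\in(0,1)$, set*
$$u=2^{-13}\,\varepsilon^2\,\frac{w^2}{\sqrt{\log K}}\,\exp\Big(-\frac{2\log K}{(1-\varepsilon)w^2}\Big).\tag{3}$$
*If $\varepsilon^2e^{u^2/2}\ge128$, there are $N\ge\varepsilon^2e^{u^2/2}/128$ parameters $\theta_1,\dots,\theta_N\in\mathbf S_d$, each with a unique optimal action $a_i$, such that*
$$\langle a_i,\theta_i\rangle\ge\frac{w}{4\sqrt d}\qquad\text{and}\qquad\langle a_j,\theta_i\rangle\le-\frac{u}{2\sqrt d}\quad\text{for all }j\ne i.$$

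The proof is in Section 5. The passage from such a family to linear regret follows Dong et al. (2019), with the slope tracked explicitly.

**Theorem 2.** *In the notation of Proposition 1, let*
$$T_0=2^{-10}\varepsilon^2\exp\Big(\tfrac12\min\big\{u^2,\ \beta u/\sqrt d\big\}\Big).$$
*If $T_0\ge1$, there is a prior on $\mathbf S_d$ under which TS satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac T4\quad\text{for all }T\le T_0,\qquad\text{and}\qquad\Gamma_1\ge\frac{T_0}{4\log(4eT_0)}.$$

*Proof.* Take the uniform prior on $\theta_1,\dots,\theta_N$. The optimal mean reward is at least $1/2$. TS only plays $a_1,\dots,a_N$, and each of these actions has prior mean reward at most
$$\frac1N+e^{-\beta u/(2\sqrt d)}\le p:=\frac1{4T_0}.$$

Fix the internal randomness of TS. The actions it would play along the all-zero reward history do not depend on $\Theta$. Hence the first success occurs at any given step with probability at most $p$. For $T\le T_0$, the probability of any success is at most $1/4$. The expected total reward is then at most $T/4$, which proves the regret bound.

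At the first step, the expected regret is at least $1/4$. The information gain is at most the entropy of a Bernoulli$(p)$ variable, which is at most $p\log(e/p)$. This gives the bound on $\Gamma_1$. ∎

The next proposition, proved in Appendix C, gives designs in the other direction. They cover a few subspaces finely and leave the rest of the sphere uncovered.

**Proposition 3.** *Let $1\le k\le m\le d$ be integers and let $r\in(0,1/2]$. There is a $\big((1-r^2/2)\sqrt{k/m}\big)$-design $\mathcal A$ with $|\mathcal A|\le m(3/r)^{k\lceil d/m\rceil}$ such that, for all $\beta>0$,*
$$\Gamma^\star(\mathcal A,\beta)\le Cm\,\min\Big\{d\,e^{\beta r^2/2},\ (22d)^{\lceil3dr^4\rceil+1/2}\Big\}.$$
*If $r^2\le1/d$, then also $\Gamma^\star(\mathcal A,\beta)\le Cmd$ for all $\beta>0$. Here $C$ is an absolute constant.*

Together, these results answer our question.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $b,\sigma>0$. Let $\beta=d^b$, and define*
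$$\sigma^\star=\frac{\alpha^2}2\min\Big\{b,\frac12\Big\},\qquad\nu=\min\Big\{b-\frac{2\sigma}{\alpha^2},\ 1-\frac{4\sigma}{\alpha^2}\Big\}.$$
*Consider the $\alpha$-designs with at most $d^{\sigma d}$ actions, as $d\to\infty$.*

1. *If $\sigma<\sigma^\star$, so that $\nu>0$, then $\inf_{\mathcal A}\Gamma^\star(\mathcal A,\beta)=\exp(d^{\nu+o(1)})$. Every such design has a prior under which $\mathbb E[\mathrm{Regret}(T)]\ge T/4$ for all $T\le\exp(d^{\nu-o(1)})$.*
2. *If $\sigma>\alpha^2b/2$, some such design has $\Gamma^\star(\mathcal A,\beta)=O(d)$.*
3. *If $\sigma>\alpha^2/4$, some such design has $\Gamma^\star=O(d^{3/2})$ simultaneously for all slopes.*

*In particular, the smallest $\alpha$-design with $\Gamma^\star(\mathcal A,\beta)\le d^2$ has $d^{(\sigma^\star+o(1))d}$ actions. The same holds with any higher fixed power in place of $d^2$.*

*Proof.* The quantity $u$ in (3) increases with $w$ and decreases with $K$. By (1), for fixed $\varepsilon$, every design under consideration has
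$$u\ge d^{\frac12-\frac{2\sigma}{(1-\varepsilon)\alpha^2}-o(1)}.$$
Since $\varepsilon$ is arbitrary, Theorem 2 gives both lower bounds in part 1.

For the upper bounds, fix $\varepsilon\in(0,1-\alpha^2)$ and integers $k,m$ with $\alpha^2<k/m<\alpha^2+\varepsilon$. Set $y=\sigma/(\alpha^2+\varepsilon)$ and $r=d^{-y}$. For large $d$, Proposition 3 gives an $\alpha$-design with
$$\log|\mathcal A|\le(k/m+o(1))\,y\,d\log d\le\sigma d\log d.$$
Here $\beta r^2=d^{b-2y}$ and $dr^4=d^{1-4y}$. For small enough $\varepsilon$, the first quantity tends to zero in part 2 and the second tends to zero in part 3. This proves those parts. In part 1, we get $\log\Gamma^\star=O(d^{\min\{b-2y,\,1-4y\}}\log d)$, and this exponent tends to $\nu$ as $\varepsilon\to0$. ∎

By (2), the exponent $\nu$ is also optimal for the duration of linear regret. The lower bounds use alignment only through (1). They therefore remain true if alignment $\alpha$ is required only on average over the sphere.

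We end with two corollaries. The first covers many familiar action spaces, and the second gives a valid form of the design guarantee proposed by Gouverneur et al.

**Corollary 5.** *For each $c_0>0$ there is $c>0$ with the following property. If $K\ge2$ and $w^2\ge c_0\log K$, then some prior gives $\mathbb E[\mathrm{Regret}(T)]\ge T/4$ for all*
$$T\le2^{-12}\exp\Big(c\min\big\{\log K,\ \beta\sqrt{(\log K)/d}\big\}\Big).$$
*For fixed $\alpha>0$ and $C_0>1$, this horizon is $2^{-12}e^{\Omega(\min\{d,\beta\})}$ on every $\alpha$-design with at most $C_0^d$ actions. The same holds on the hypercube $\{\pm d^{-1/2}\}^d$.*

*Proof.* With $\varepsilon=1/2$, we have $u\ge2^{-15}c_0e^{-4/c_0}\sqrt{\log K}$, and Theorem 2 applies. For the designs, (1) and $w^2\le2\log K$ show that $w^2$ and $\log K$ are both of order $d$. The hypercube has $w^2=2d/\pi$ and $K=2^d$. ∎

By Sudakov's inequality (Boucheron et al., 2013), the hypothesis also holds whenever the pairwise distances between actions are bounded below by a constant. On any such set, at large slopes, TS can need $K^{\Omega(1)}$ steps despite the $d$-dimensional structure.

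**Corollary 6.** *Fix $\alpha\in(0,1)$. If $\sigma>\alpha^2/2$, then for large $d$ some $\alpha$-design with at most $d^{\sigma d}$ actions gives*
$$\mathbb E[\mathrm{Regret}(T)]=O\big(d\sqrt{T\log(3+12\beta T/d)}\big)$$
*for all priors, slopes and horizons. This is impossible if $\sigma<\alpha^2/4$.*

*Proof.* If $\sigma>\alpha^2/2$, we can take $y>1/2$ in the proof of Theorem 4. Then $r^2\le1/d$, and we apply Proposition 3 and (2). The impossibility follows from part 1 of Theorem 4 with $b=1$. ∎

## 5 Analysis

This section proves Proposition 1. The *cell* of an action $a$ is the open convex cone $C_a$ of vectors for which $a$ is the unique optimal action. The cells cover $\mathbb R^d$ up to a null set.

We sample Gaussian vectors that share a small common component, so that their optimal actions lean in a common direction. We then push each vector in the opposite direction without letting it leave its cell. Section 5.1 constructs the push, Section 5.2 shows that it makes cross inner products negative, and Section 5.3 extracts the family. The Gaussian facts we use are stated in Lemma 9.

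### 5.1 Moving a parameter inside its cell

The cells have arbitrary shapes and may be very thin in some directions. However, the optimal action carries at most $\log K$ nats of information. This limits a typical cell to about $2\log K/\log(1/s)$ directions thinner than $\sqrt s$. The following lemma is the precise form of this observation that we need.

**Lemma 7.** *Let $s\in(0,1)$, and let $G,\xi$ be independent standard Gaussian vectors. There are $\lambda\in[\sqrt s/2,\,1/2]$ and a measurable map*
$$\Psi(x,y)=M(x)+\lambda\big(y-U_x(y)\big),$$
*defined for $x$ in the union of the cells and $y\in\mathbb R^d$, with the following properties.*

1. *$\Psi(x,y)$ belongs to the same cell as $x$.*
2. *$U_x$ is $1$-Lipschitz and $\mathbb E[U_x(\xi)]=0$. The function $D(x)=\mathbb E\|U_x(\xi)\|^2$ satisfies $\mathbb E[D(G)]\le2\log K/\log(1/s)$.*
3. *For $a\in\mathbf B_d$ and $v>0$, each of the following events has probability at most $e^{-v^2/2}$:*
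$$\langle a,M(G)\rangle>v,\qquad h(\Psi(G,\xi))<w-v,\qquad\|\Psi(G,\xi)\|>\sqrt d+v.$$

The map is a posterior mean in a Gaussian channel. We select its noise level by averaging an information identity, a device familiar from stochastic localization (El Alaoui and Montanari, 2022).

*Proof.* Let $A=\pi_\star(G)$ and $Z_\gamma=\sqrt\gamma\,G+\xi$ for $\gamma>0$. Given $A=a$ and $Z_\gamma=z$, the density of $G$ is proportional to
$$\mathbf 1_{C_a}(x)\exp\Big(\sqrt\gamma\langle z,x\rangle-\tfrac{1+\gamma}2\|x\|^2\Big).$$
Denote its mean by $F_a(z)$ and its covariance by $\Sigma_a(z)$. Since $C_a$ is open and convex, $F_a(z)\in C_a$. Differentiating under the integral and using Lemma 9(d), we get
$$\nabla F_a(z)=\sqrt\gamma\,\Sigma_a(z),\qquad0\preceq(1+\gamma)\Sigma_a(z)\preceq I_d.\tag{4}$$

Set $J(\gamma)=\mathbb E\operatorname{tr}\big(I_d-(1+\gamma)\Sigma_A(Z_\gamma)\big)\ge0$ and $\bar\gamma=2/s-1$. Apply Lemma 9(e) to $G$, and to $G$ conditioned on each value of $A$. As $A$ is a function of $G$, the chain rule gives
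$$\frac12\int_0^{\bar\gamma}\frac{J(\gamma)}{1+\gamma}\,d\gamma=\mathrm I(G;Z_{\bar\gamma})-\mathrm I(G;Z_{\bar\gamma}\mid A)=\mathrm I(A;Z_{\bar\gamma})\le\log K.$$
Since $\int_1^{\bar\gamma}(1+\gamma)^{-1}d\gamma=\log(1/s)$, some $\gamma\in[1,\bar\gamma]$ has $J(\gamma)\le2\log K/\log(1/s)$. Fix this $\gamma$ and define
$$\lambda=\frac{\sqrt\gamma}{1+\gamma},\qquad\Psi(x,y)=F_{\pi_\star(x)}(\sqrt\gamma\,x+y),\qquad M(x)=\mathbb E[\Psi(x,\xi)].$$
Then $\frac14\ge\lambda^2\ge\frac1{2(1+\gamma)}\ge\frac s4$, and property 1 holds.

The remainder $U_x(y)=y-(\Psi(x,y)-M(x))/\lambda$ has Gaussian mean zero. Its Jacobian is
$$I_d-(1+\gamma)\Sigma_{\pi_\star(x)}(\sqrt\gamma\,x+y),$$
which is symmetric with eigenvalues in $[0,1]$ by (4). Thus $U_x$ is $1$-Lipschitz. The Poincaré inequality, applied to each coordinate, gives
$$D(x)\le\mathbb E\|\nabla U_x(\xi)\|_F^2\le\mathbb E\operatorname{tr}\nabla U_x(\xi).$$
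Hence $\mathbb E[D(G)]\le J(\gamma)$, which proves property 2.

Finally, $\Psi(G,\xi)=\mathbb E[G\mid A,Z_\gamma]$ lies in $C_A$. Consequently,
$$\langle a,M(G)\rangle=\mathbb E\big[\,\mathbb E[\langle a,G\rangle\mid A,Z_\gamma]\,\big|\,G\big],$$
$$h(\Psi(G,\xi))=\mathbb E[h(G)\mid A,Z_\gamma],\qquad\|\Psi(G,\xi)\|\le\mathbb E\big[\|G\|\,\big|\,A,Z_\gamma\big].$$
The functions $\langle a,\cdot\rangle$, $h$ and $\|\cdot\|$ are $1$-Lipschitz, with Gaussian means $0$, $w$ and at most $\sqrt d$. Conditional expectation preserves the moment generating function bound in Lemma 9(a), by Jensen's inequality. This proves property 3. ∎

### 5.2 Upper bounding the cross inner products

Fix $\tau\in(0,1)$, and let $Y,G_1,G_2,\dots$ be independent standard Gaussian vectors. Define
$$X_i=\sqrt\tau\,Y+\sqrt{1-\tau}\,G_i,\qquad\xi_i=-\sqrt{1-\tau}\,Y+\sqrt\tau\,G_i,$$
and set $A_i=\pi_\star(X_i)$ and $\Psi_i=\Psi(X_i,\xi_i)$. For each $i$, the vectors $X_i$ and $\xi_i$ are independent and standard, so Lemma 7 applies to them. For $i\ne j$,
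$$\operatorname{Cov}(X_j,X_i)=\tau I_d,\qquad\operatorname{Cov}(X_j,\xi_i)=-\kappa I_d,\qquad\kappa:=\sqrt{\tau(1-\tau)}.$$
The positive correlation has order $\tau$, while the negative one has the larger order $\sqrt\tau$. The next lemma shows that this difference survives the nonlinear maps $\pi_\star$ and $\Psi$.

**Lemma 8.** *For $i\ne j$ and $u>0$, with probability at least $1-4e^{-u^2/2}$,*
$$\langle A_j,\Psi_i\rangle\le2\tau\sqrt{\log K}-\lambda\sqrt\tau\Big(\sqrt{1-\tau}\;w-\sqrt{D(X_i)}\Big)+3u.\tag{5}$$

*Proof.* We bound the three terms in
$$\langle A_j,\Psi_i\rangle=\langle A_j,M(X_i)\rangle+\lambda\langle A_j,\xi_i\rangle-\lambda\langle A_j,U_{X_i}(\xi_i)\rangle.$$

*First term.* Let $p_a=\mathbb P(G\in C_a)$. Cauchy–Schwarz, hypercontractivity and Lemma 7(3) give
$$\mathbb P\big(X_j\in C_a,\ \langle a,M(X_i)\rangle>v\big)\le\|P_\tau\mathbf 1_{C_a}\|_2\,e^{-v^2/4}\le p_a^{1/(1+\tau^2)}e^{-v^2/4}.$$
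By concavity, $\sum_ap_a^{1/(1+\tau^2)}\le K^{\tau^2}$. Summing over $a$ with $v=2\tau\sqrt{\log K}+\sqrt2u$ shows that, except with probability $e^{-u^2/2}$,
$$\langle A_j,M(X_i)\rangle\le2\tau\sqrt{\log K}+\sqrt2\,u.\tag{6}$$

*Second term.* The vector $\xi_i+\kappa X_j$ is independent of $X_j$ and has covariance $(1-\kappa^2)I_d$. Moreover,
$$\langle A_j,\xi_i\rangle+\kappa w=\langle A_j,\xi_i+\kappa X_j\rangle-\kappa\big(h(X_j)-w\big).$$
Condition on $X_j$, and then apply Lemma 9(a) to $h$. The moment generating function of this variable at $t$ is at most $e^{(1-\kappa^2)t^2/2}e^{\kappa^2t^2/2}=e^{t^2/2}$. So, except with probability $e^{-u^2/2}$,
$$\langle A_j,\xi_i\rangle\le-\kappa w+u.\tag{7}$$

*Third term.* Let $V=(\tau X_i-X_j)/\sqrt{1-\tau^2}$ and $\rho=\sqrt{\tau/(1+\tau)}$. The covariances above give $\xi_i=\rho V+\sqrt{1-\rho^2}\,W$, where $X_i,V,W$ are independent standard Gaussian vectors. Put $\bar U=P_\rho U_{X_i}$.

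Given $(X_i,V)$, the action $A_j$ is fixed. The variable $-\langle A_j,U_{X_i}(\xi_i)\rangle$ is then a $1$-Lipschitz function of $W$, with mean at most $\|\bar U(V)\|$. Given $X_i$, the variable $\|\bar U(V)\|$ is a $1$-Lipschitz function of $V$. Since $U_{X_i}$ is centered, Lemma 9(b) bounds its mean by $\rho\sqrt{D(X_i)}$. Two applications of Lemma 9(a) show that, except with probability $2e^{-u^2/2}$,
$$-\langle A_j,U_{X_i}(\xi_i)\rangle\le\sqrt{\tau D(X_i)}+2u.\tag{8}$$

Combining (6)–(8) and using $\sqrt2+3\lambda\le3$ proves (5). ∎

### 5.3 Extracting the fragile family

*Proof of Proposition 1.* Write $L=\log K$. Apply Lemma 7 with
$$s=\exp\Big(-\frac{2L}{(1-\varepsilon)w^2}\Big),$$
so that $u=2^{-13}s\varepsilon^2w^2/\sqrt L$ and $\mathbb E[D(X_i)]\le(1-\varepsilon)w^2$. By Markov's inequality, the event $E_i=\{D(X_i)\le(1-\varepsilon/2)w^2\}$ has probability at least $\varepsilon/2$. On this event, $\sqrt{D(X_i)}\le(1-\varepsilon/4)w$.

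Choose $\sqrt\tau=\lambda\varepsilon w/(32\sqrt L)$. Since $w^2\le2L$, we have $\tau\le\varepsilon/8$, and hence $\sqrt{1-\tau}\ge1-\varepsilon/8$. On $E_i$, inequality (5) implies
$$\langle A_j,\Psi_i\rangle\le2\tau\sqrt L-\frac{\lambda\sqrt\tau\,\varepsilon w}8+3u=-\frac{\lambda^2\varepsilon^2w^2}{512\sqrt L}+3u\le-u,$$
where the last step uses $\lambda^2\ge s/4$.

Let $n=\lfloor\varepsilon e^{u^2/2}/16\rfloor$. The hypothesis ensures that $n\ge\varepsilon e^{u^2/2}/32$. Keep an index $i\le n$ if all of the following hold:

- the event $E_i$ occurs;
- $h(\Psi_i)\ge w-u$ and $\|\Psi_i\|\le\sqrt d+u$;
- inequality (5) holds for every $j\le n$ with $j\ne i$.

By Lemmas 7 and 8, each index is kept with probability at least $\varepsilon/2-4ne^{-u^2/2}\ge\varepsilon/4$. Some realization therefore keeps at least $n\varepsilon/4\ge\varepsilon^2e^{u^2/2}/128$ indices.

For these indices, set $\theta_i=\Psi_i/\|\Psi_i\|$. By Lemma 7(1), the unique optimal action of $\theta_i$ is $A_i$. Since $u\le w/2\le\sqrt d$, we have $h(\Psi_i)\ge w/2$ and $\|\Psi_i\|\le2\sqrt d$. Both claimed inequalities follow. ∎

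## 6 Conclusion and Future Work

Constant alignment with the sphere costs $e^{\Theta(d)}$ actions. Making TS efficient for all priors and slopes costs $d^{(\alpha^2/4+o(1))d}$. The reason is that the cells of any smaller design leave room to move many parameters against one another's optimal actions.

Two questions remain. First, our threshold is for a polynomial information ratio. For the specific rate $\tilde O(d\sqrt T)$ at all slopes, Corollary 6 places the size exponent only between $\alpha^2/4$ and $\alpha^2/2$. Second, the regret bound of Theorem 2 extends, with the same proof, to any algorithm that only plays actions optimal for some parameter in the support of the prior. It does not cover algorithms that play other actions to gather information, and their design threshold may be smaller.

## Appendix

- Appendix A collects auxiliary inequalities.
- Appendix B bounds the information ratio through fragility with a margin.
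- Appendix C proves Proposition 3.
- Appendix D discusses the conflict with the earlier design guarantee.

## A Useful lemmata

For $\rho\in[0,1]$, let $P_\rho f(x)=\mathbb E[f(\rho x+\sqrt{1-\rho^2}\,G)]$. Norms and variances $\mathbb V$ of functions are taken under the standard Gaussian measure. Parts (a) and (b) below can be found in Bakry et al. (2014).

**Lemma 9 (Gaussian facts).**

- **(a)** *If $f$ is $1$-Lipschitz, then $\mathbb E\,e^{t(f(G)-\mathbb Ef(G))}\le e^{t^2/2}$ for all real $t$. This bound implies that each one-sided deviation of size $v$ has probability at most $e^{-v^2/2}$.*
- **(b)** *For Lipschitz $f$, we have $\mathbb V[f]\le\mathbb E\|\nabla f(G)\|^2$ (the Poincaré inequality) and $\mathbb V[P_\rho f]\le\rho^2\,\mathbb V[f]$.*
- **(c)** (Hypercontractivity; Nelson, 1973.) *$\|P_\rho f\|_2\le\|f\|_{1+\rho^2}$.*
- **(d)** (Brascamp and Lieb, 1976.) *The law $\mathcal N(z,vI_d)$, conditioned on a nonempty open convex set, has covariance at most $vI_d$.*
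- **(e)** (Guo et al., 2005.) *If $X$ is square-integrable and independent of a standard Gaussian vector $\xi$, and $Z_\gamma=\sqrt\gamma X+\xi$, then $\mathrm I(X;Z_{\bar\gamma})=\frac12\int_0^{\bar\gamma}\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Z_\gamma)\,d\gamma$.*

The next lemma is a truncated form of the trace–rank argument of Russo and Van Roy (2016).

**Lemma 10.** *Let $X,Y$ be i.i.d., and let $Z(x,y)=\langle f(x),g(y)\rangle$ for measurable maps $f,g$ into $\mathbb R^p$. Then*
$$\mathbb E\min\{Z(X,X)_+,1\}\le3\sqrt{p\,\mathbb E\min\{Z(X,Y)^2,1\}}.$$

*Proof.* Call the left side $\Lambda$ and the expectation on the right $\epsilon$. Multiply each $f(x)$ by a factor in $[0,1]$ so that $Z(x,x)$ becomes $\min\{Z(x,x)_+,1\}$. This does not increase $\epsilon$, so we may assume $Z(x,x)\in[0,1]$.

Draw i.i.d. copies $X_1,\dots,X_n$. Form the matrix $(Z(X_i,X_j))_{i,j}$, and set to zero every row that has an entry of absolute value above $1$. The resulting matrix $B$ has rank at most $p$. Each row is erased with probability at most $(n-1)\epsilon$, so
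$$\mathbb E\operatorname{tr}B\ge n\big(\Lambda-(n-1)\epsilon\big).$$
The sum $Q$ of the squared off-diagonal entries of $B$ has mean at most $n^2\epsilon$. Also,
$$(\operatorname{tr}B)^2\le p\|B\|_F^2\le p(\operatorname{tr}B+Q),$$
which gives $\operatorname{tr}B\le p+\sqrt{pQ}$. Hence $\Lambda\le(n-1)\epsilon+p/n+\sqrt{p\epsilon}$. Take $n=\lceil\sqrt{p/\epsilon}\rceil$, or let $n\to\infty$ if $\epsilon=0$. ∎

We also need classical estimates for spherical codes. We include short proofs, using the polynomial method (Delsarte et al., 1977) for the last two.

**Lemma 11.** *Consider $N$ unit vectors in $\mathbb R^d$.*

- **(a)** *If all pairwise inner products are negative, then $N\le d+1$.*
- **(b)** *If they are at most $1/d$, then $N\le8d$.*
- **(c)** *If they are at most $\sqrt{\ell/(22d)}$ for an integer $1\le\ell\le d$, then $N\le2(22d)^{\ell+1/2}$.*

*Proof.* For (a), if $N\ge d+2$, Radon's theorem gives a point in the convex hulls of two disjoint subfamilies. Its squared norm would be negative.

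For the other parts, let $V=\langle U,U'\rangle$, where $U,U'$ are independent and uniform on the vectors. Every moment $\mathbb EV^n=\|\mathbb E\,U^{\otimes n}\|^2$ is nonnegative. The inequality of Welch (1974) states that $\mathbb EV^{2\ell}\ge\binom{d+\ell-1}{\ell}^{-1}$.

For (b), take $\epsilon=1/d$. Then
$$\frac4N\ge\mathbb E[(V+1)^2(V-\epsilon)]\ge\frac{2-\epsilon}d-\epsilon\ge\frac1{2d}.$$

For (c), take $\epsilon=\sqrt{\ell/(22d)}$. We have $\mathbb EV^{2\ell}\ge(\ell/(2ed))^\ell\ge(2\epsilon)^{2\ell}$, so
$$(2\epsilon)^{2\ell+1}+\frac{2^{2\ell+1}}N\ge\mathbb E(V+\epsilon)^{2\ell+1}\ge(2\ell+1)\epsilon\,\mathbb EV^{2\ell}\ge\frac32(2\epsilon)^{2\ell+1}.$$
Thus $N\le2\epsilon^{-(2\ell+1)}\le2(22d)^{\ell+1/2}$. ∎

## B Bounding the information ratio through fragility

**Definition 12.** For $\delta\ge0$, the *fragility dimension at margin $\delta$*, written $\eta_\delta$, is the supremum of the lengths of sequences $\theta_1,\dots,\theta_N\in\mathbf S_d$ with $\langle\pi_\star(\theta_i),\theta_j\rangle<-\delta$ for all $i\ne j$.

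The case $\delta=0$ is the definition of Dong et al. (2019), who state the bound $\Gamma_t\le100\max\{d,\eta_0\}\alpha^{-2}$. As Gouverneur et al. point out, its proof for large slopes relies on numerical evidence. We therefore prove the version we need. The use of Turán's theorem below is due to Dong et al.

**Lemma 13.** *For every compact $\mathcal A\subseteq\mathbf B_d$, $\beta>0$ and $\delta\ge0$,*
$$\Gamma^\star(\mathcal A,\beta)\le160\,e^{2\beta\delta}\,(d+1+\eta_\delta).$$

*Proof.* Assume $\eta_\delta<\infty$, and let $X,Y$ be independent draws from the prior. Define
$$p(x,y)=\phi_\beta(\langle\pi_\star(x),y\rangle),\qquad\mu(x)=\mathbb E[p(x,Y)].$$
With $\mathrm{kl}$ the binary relative entropy, the expected regret and the information gain are
$$\Delta=\mathbb E[p(X,X)-\mu(X)],\qquad\mathcal I=\mathbb E\,\mathrm{kl}\big(p(X,Y)\,\|\,\mu(X)\big).$$
Set $\mu_0=\phi_\beta(-\delta)/2\ge e^{-\beta\delta}/4$ and $S=\{x:\mu(x)<\mu_0\}$. We bound the contributions of $S$ and its complement to $\Delta$ separately.

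*Contribution of $S$.* This is at most $q=\mathbb P(X\in S)$. If $q>0$, draw $n$ independent points from the prior conditioned on $S$. Join two indices when both of their cross inner products are below $-\delta$. This graph has no clique of size $\eta_\delta+1$, so by Turán's theorem it has at most $(1-1/\eta_\delta)n^2/2$ edges. Taking expectations, letting $n\to\infty$ and using symmetry gives
$$\mathbb P\big(\langle\pi_\star(X),Y\rangle\ge-\delta\ \big|\ X,Y\in S\big)\ge\frac1{2\eta_\delta}.$$
On this event, $p(X,Y)-\mu(X)\ge\mu_0$. Pinsker's inequality yields $\mathcal I\ge\mu_0^2q^2/\eta_\delta$, that is, $q\le\sqrt{\eta_\delta\mathcal I}/\mu_0$.

*Contribution of the complement.* Write $\phi=\phi_1$, $c(x)=\phi^{-1}(\mu(x))$ and $v(x)=\mu(x)(1-\mu(x))$. The kernel
$$Z(x,y)=\beta\langle\pi_\star(x),y\rangle-c(x)$$
is an inner product in $\mathbb R^{d+1}$, and $p(x,y)=\phi(c(x)+Z(x,y))$. For $z\ge0$, we have $1-\phi(c+z)\ge e^{-z}(1-\phi(c))$. Hence, for $x\notin S$,
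$$p(x,x)-\mu(x)\le\mu_0^{-1}\,v(x)\min\{Z(x,x)_+,1\}.\tag{9}$$
Since $\phi'(c+t)\ge e^{-|t|}\phi'(c)$ and $\int_0^1te^{-t}dt>1/4$, we also have, for every real $z$,
$$\mathrm{kl}\big(\phi(c+z)\,\|\,\phi(c)\big)=\int_0^zt\,\phi'(c+t)\,dt\ge\tfrac14\phi'(c)\min\{z^2,1\}.\tag{10}$$
Apply Lemma 10 to $\mathbf 1\{v(x)>t\}Z(x,y)$ and integrate over $t\in(0,1/4)$. Cauchy–Schwarz and (10) give
$$\mathbb E\big[v(X)\min\{Z(X,X)_+,1\}\big]\le\tfrac32\sqrt{(d+1)\,\mathbb E\big[v(X)\min\{Z(X,Y)^2,1\}\big]}\le3\sqrt{(d+1)\mathcal I}.$$

Using (9) and adding the two contributions, we obtain $\Delta\le\mu_0^{-1}(\sqrt{\eta_\delta}+3\sqrt{d+1})\sqrt{\mathcal I}$. The claim follows from $(\sqrt{\eta_\delta}+3\sqrt{d+1})^2\le10(\eta_\delta+d+1)$. ∎

## C Constructing the designs

*Proof of Proposition 3.* Split the coordinates into $m$ nonempty blocks of size at most $\lceil d/m\rceil$, arranged in a cycle. For each of the $m$ starting positions, take the subspace spanned by $k$ consecutive blocks. In the unit sphere of each subspace, choose an $r$-net with at most $(3/r)^{k\lceil d/m\rceil}$ points. Let $\mathcal A$ be the union of these nets.

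Each block lies in $k$ of the subspaces. Any $\theta\in\mathbf S_d$ therefore has a projection of norm at least $\sqrt{k/m}$ on one of them. Unit vectors at distance at most $r$ have inner product at least $1-r^2/2$, so $h(\theta)\ge(1-r^2/2)\sqrt{k/m}$.

Now take a sequence as in Definition 12. Split it into $m$ groups according to a net containing $a_i=\pi_\star(\theta_i)$. Fix one group, and let $\Pi$ be the projection on its subspace. Since $\langle a_i,\theta_i\rangle>0$, the unit vector $v_i=\Pi\theta_i/\|\Pi\theta_i\|$ is well defined. The action $a_i$ is a closest point to $v_i$ in this net, so $\|a_i-v_i\|\le r$. As $\|\Pi\theta_j\|\le1$, we also have $\langle a_i,v_j\rangle<-\delta$ for distinct $i,j$ in the group.

Put $y_i=(a_i+v_i)/2$ and $z_i=(a_i-v_i)/2$. Then $\|z_i\|\le r/2$ and $\|y_i\|^2=1-\|z_i\|^2\ge15/16$. For distinct $i,j$ in the group,
$$\langle y_i,y_j\rangle=\langle z_i,z_j\rangle+\tfrac12\big(\langle a_i,v_j\rangle+\langle a_j,v_i\rangle\big)<\frac{r^2}4-\delta.$$
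For $\delta=r^2/4$, these inner products are negative. For $\delta=0$, the normalized vectors $y_i/\|y_i\|$ have inner products at most $r^2/3\le\sqrt{\ell/(22d)}$, where $\ell=\lceil3dr^4\rceil\le d$. Applying Lemma 11 to each group gives
$$\eta_{r^2/4}\le m(d+1),\qquad\eta_0\le2m(22d)^{\ell+1/2},\qquad\eta_0\le8md\ \text{ if }r^2\le1/d.$$
Lemma 13 turns these into the three claimed bounds. ∎

## D Regarding the earlier design guarantee

Gouverneur et al. (2024) state that $\Gamma_t\le\frac92d\alpha^{-2}$ for all slopes, and deduce their regret bound for a minimal $\frac12$-net from it. Such a net is a $\frac78$-design with at most $5^d$ points. At $\beta=d$, Corollary 5 gives it linear regret for $e^{\Omega(d)}$ steps, so both statements fail for large $d$. The examples of Dong et al. (2019) already conflict with the general information ratio bound, by the computation in the proof of Theorem 2. Our results show that no choice of design with constant alignment and $e^{O(d)}$ actions can restore the guarantee.

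One faulty step is in their bound on the limiting ratio of expected variances (their Appendices B and C). It concerns the variance of a product $B\zeta$, where $B$ indicates a negative inner product and $\zeta$ is a bounded random factor. This variance is bounded there by its supremum over *constant* values of $\zeta$. When $B=1$ with probability close to one, that supremum is close to zero, whereas the actual variance is close to $\mathbb V[\zeta]$. Fragile families lie in this regime.

Their conclusion for perfect alignment does hold up to a constant. For $\mathcal A=\mathbf S_d$, Lemmas 11(a) and 13 give $\Gamma^\star\le320(d+1)$ at every slope.
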